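# The Price of an Unknown Propensity Score in Conditional Average Treatment Effect Prediction with Overparameterized Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction of the conditional average treatment effect (CATE) in an overparameterized linear model whose baseline outcome is too complex to be learned accurately. In the bounds of Kato and Imaizumi (2022), the IPW-learner, which is given the propensity score, does not pay for the norm of the baseline. The T-learner pays for that norm and for the mismatch between the group and population covariances. We ask how much of this cost falls on *every* predictor that is not given the propensity score. For covariates with a known covariance and independent sub-Gaussian principal components, we determine the minimax excess risk up to logarithmic factors. The formula covers every spectrum, every decay of the effect and of the baseline, and every level of mismatch, with no model for the propensity score. For the standard benign covariance and a baseline of norm $B\le n$, the risk is $n^{-1/2}+(B/n)^{4/5}$, against $n^{-1/2}$ with a known propensity score. The optimal rates can be polynomially faster than those of the usual second-order correction. The reason is that a binary treatment can strongly confound only a few directions of the effect, and these can be estimated without the outcomes.

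## 1 Introduction

Predicting how the effect of a treatment varies across individuals is a basic task of causal inference. The effect is often much simpler than the outcome itself, which may depend weakly on a vast number of covariates. In an observational study, the same covariates may also drive the treatment assignment.

Kato and Imaizumi (2022) analyze two interpolating predictors for this problem. Their bound for the inverse probability weight (IPW)-learner contains the norm of the effect, but not that of the baseline. Their bound for the T-learner contains the norms of both outcome regressions, multiplied in one term by the deviation of a group covariance from the population covariance. Only the IPW-learner is given the propensity score. This suggests the following question.

> Must every predictor that lacks the propensity score pay for the baseline and for the covariance deviation, and if so, how much?

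In this study, we answer the question with upper and lower bounds that match up to logarithmic factors (Theorem 4.2). For example, take the benign covariance with eigenvalues $j^{-1}\log^{-\nu}(j+1)$, an effect of norm one, and a baseline of bounded variance and norm $B$. Up to logarithmic factors, the minimax risks are as follows.

| Baseline norm | Known propensity score | Unknown propensity score |
|---|---|---|
| $B\le n^{3/8}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n^{3/8}\le B\le n$ | $n^{-1/2}$ | $(B/n)^{4/5}$ |
| $B\ge n$ | $n^{-1/2}$ | $1$ |

The interpolating T-learner is already inconsistent when $B$ slightly exceeds $\sqrt n$. We also show that, when $B$ is a power of $n$ strictly between $n^{1/4}$ and $n$, an optimal predictor without the propensity score must look far beyond the first $n$ principal components.

**Related work.** Robins and Ritov (1997) show that knowing the propensity score can matter in high dimensions. The closest results on our question are those of Kim et al. (2025) and Kim (2026). They attain the oracle rate for the CATE in kernel models without the propensity score when the baseline has bounded norm. They fit the baseline by ridge regression with a penalty of order about $1/n$, which leaves a remainder of order $B^2/n$. They do not need to know the covariance. Kato and Imaizumi (2023) consider sparse effects with a dense baseline.

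For Hölder classes, minimax rates are studied by Gao and Han (2020), Kennedy et al. (2024), and Liu and Neykov (2026). The estimator of Kennedy et al. uses the second-order corrections of Robins et al. (2008). Section 4.4 shows that the exponent in our model is different.

For scalar targets in dense models with known covariance, see Celentano and Wainwright (2023) and Chen et al. (2024), who focus on dimension proportional to $n$. The role of dimension $n^2$ is familiar from the estimation of signal strength (Verzelen and Gassiat, 2018; Kong and Valiant, 2018).

Our predictor combines the R-learner (Nie and Wager, 2021) with a second-order correction computed on separate folds (Newey and Robins, 2018). Its new ingredient is a low-rank restriction of the correction, found by a spectral step related to principal Hessian directions (Li, 1992). Our lower bound compares two mixtures with binary outcomes, as in Robins et al. (2009). Their inequality needs perturbations with disjoint supports, which linear functions do not have. We use Gaussian integration by parts (Stein, 1981) instead.

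**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mu_1(M)\ge\mu_2(M)\ge\cdots$ for eigenvalues. Positive constants $c,C$ depend only on the constants $\sigma_x,\varphi$ below, and in examples also on the fixed parameters of the example. Throughout, $n$ exceeds such a constant. The symbols $\lesssim$ and $\asymp$ hide constants, and $\approx$ also hides powers of $\log n$.

## 2 Setting: Linear Regression and Minimax Prediction for CATE

### 2.1 Linear Model and Excess Risk

We observe $n$ independent copies of $(x,d,y)$. The covariate $x$ lies in a Hilbert space $\mathbb H$, the treatment is $d\in\{0,1\}$, and $y=y_d$, where
$$y_a=x^\top\theta_a^*+\varepsilon_a,\qquad a\in\{0,1\}.$$
The CATE is $x^\top\theta^*$ with $\theta^*=\theta_1^*-\theta_0^*$, and we call $\theta_0^*$ the baseline. The propensity score is $\pi(x)=\mathbb P(d=1\mid x)$. Let $\Sigma=\mathbb E[xx^\top]$ and $\Sigma_1=\mathbb E[d\,xx^\top]$. The excess risk of $\theta$ for predicting $y_1-y_0$ is
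$$R(\theta)=(\theta-\theta^*)^\top\Sigma(\theta-\theta^*).$$

### 2.2 Assumption

**Assumption 2.1 (Covariates).** We have $x=\sum_j\sqrt{\lambda_j}\,z_jv_j$, where $\lambda_1\ge\lambda_2\ge\cdots>0$ and the orthonormal vectors $v_j$ are known. The $z_j$ are independent, centered and $\sigma_x^2$-sub-Gaussian, with unit variance.

**Assumption 2.2 (Noise).** We have $\mathbb E[\varepsilon_a\mid x]=0$, $\mathbb E[\varepsilon_a^2\mid x]\ge1/2$, and $\mathbb E[\exp(u\varepsilon_a)\mid x]\le\exp(u^2/2)$ for all real $u$.

**Assumption 2.3 (Unconfoundedness and overlap).** Given $x$, the treatment is independent of $(y_0,y_1)$. Moreover, $\varphi\le\pi(x)\le1-\varphi$ for a fixed $\varphi\in(0,1/4]$.

The distributional conditions on covariates and noise are of the type used by Bartlett et al. (2020). All objects except $\sigma_x$ and $\varphi$ may depend on $n$.

We work with the whitened coefficients
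$$t_j=\sqrt{\lambda_j}\,v_j^\top\theta^*,\qquad b_j=\sqrt{\lambda_j}\,v_j^\top\theta_0^*.$$
Then $y=z^\top b+d\,z^\top t+\varepsilon_d$, and the excess risk of an estimate $\hat t$ is $\|\hat t-t\|^2$.

**Definition 2.4 (Profile).** Let $(\alpha_j)$ and $(\beta_j)$ be nonincreasing sequences in $[0,1]$. A parameter set $\Theta$ has *profile* $(\alpha,\beta)$ if the following hold.

1. Every element satisfies $\sum_{i\ge j}t_i^2\le\alpha_j$ and $\sum_{i\ge j}b_i^2\le\beta_j$ for all $j$.
2. For all $J$ and $k$, the set contains every pair in which $t$ is supported on the first $J$ coordinates with $\|t\|^2\le\alpha_J$, and $b$ is supported on the first $k$ coordinates with $\|b\|^2\le\beta_k$.

If $\Sigma$ has finite rank $p$, we omit all coordinates beyond $p$ and set $\alpha_j=\beta_j=0$ for $j>p$.

The product of the ellipsoids $\sum t_j^2/\alpha_j\le1$ and $\sum b_j^2/\beta_j\le1$ has profile $(\alpha,\beta)$. When $\lambda_1\le1$, the set
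$$\Theta_B=\{\|\theta^*\|\le1,\ \|\theta_0^*\|\le B,\ \theta_0^{*\top}\Sigma\theta_0^*\le1\}$$
has profile $\alpha_j=\lambda_j$, $\beta_j=\min\{1,B^2\lambda_j\}$.

### 2.3 Covariance Deviation and Minimax Risk

Let $A=\mathbb E[d\,zz^\top]$, so that $A_{ij}=v_i^\top\Sigma_1v_j/\sqrt{\lambda_i\lambda_j}$. We measure the failure of $\Sigma_1$ to preserve the eigenvectors of $\Sigma$ by
$$\mathrm{dev}(\pi)=\Big(\sum_{i<j}A_{ij}^2\Big)^{1/2}.$$
It vanishes under the coherent covariance assumption of Kato and Imaizumi (2022), which says that $\Sigma_1$ is a multiple of $\Sigma$.

**Lemma 2.5.** We have $\varphi I\preceq A\preceq(1-\varphi)I$ and $\mathrm{dev}(\pi)^2\le\operatorname{Var}(\pi(x))\le1/4$.

The first claim follows from overlap. The second is Bessel's inequality for the centered orthonormal system $\{z_iz_j\}_{i<j}$. It is a second-moment counterpart of the mean balance noted by D'Amour et al. (2021).

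Fix any covariate distribution satisfying Assumption 2.1, a set $\Theta$ with profile $(\alpha,\beta)$, and $\kappa\in[0,1/2]$. Let $\mathcal M$ consist of all models satisfying Assumptions 2.2 and 2.3 with parameters in $\Theta$ and $\mathrm{dev}(\pi)\le\kappa$. By Lemma 2.5, the choice $\kappa=1/2$ allows every measurable propensity score with overlap. Define
$$\mathfrak R_n=\inf_{\hat\theta}\sup_{\mathcal M}\mathbb E\,R(\hat\theta).$$
Let $\mathfrak R_n^{\mathrm{known}}$ be the same quantity when the estimator also receives $\pi$.

## 3 Predictors with and without the Propensity Score

Both predictors estimate the first $J$ coordinates of $t$ and set the rest to zero. Write $h=(z_1,\dots,z_J)^\top$.

### 3.1 The Truncated IPW-learner

When $\pi$ is known, we use
$$\hat t=\frac1n\sum_{i=1}^n\hat y_ih_i,\qquad \hat y_i=\frac{d_iy_i}{\pi(x_i)}-\frac{(1-d_i)y_i}{1-\pi(x_i)}.$$

### 3.2 The Low-rank R-learner

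Put $\bar J=J+\log n$, and let $c_0\in(0,1)$ be a small constant. If $J=0$ or $\bar J>c_0n$, we return zero.

Otherwise, we divide the coordinates into blocks. Let $k_0=n$ and $w_0=(z_1,\dots,z_n)^\top$. For $l\ge1$, let
$$k_l=2^{l-1}n,\qquad w_l=(z_{k_l+1},\dots,z_{2k_l})^\top.$$
Let $m$ be the largest index with $\bar Jk_m\le c_0n^2$, so that $1\le m\le C\log n$. Split the sample into four folds of size $\lfloor n/4\rfloor$, and write $\mathbb E^{(f)}$ for the average over fold $f$. Define
$$K_l=\mathbb E[d\,hw_l^\top],\qquad \hat K_l^{(f)}=\mathbb E^{(f)}[d\,hw_l^\top].$$
Given ranks $r_1,\dots,r_m\in\{0,\dots,J\}$, the predictor has three steps.

1. For $l\ge1$, let $\hat M_l$ be the symmetric part of $\hat K_l^{(1)}\hat K_l^{(2)\top}$. Let $\Pi_l$ project onto its top $r_l$ eigenvectors. Set $\Pi_0=I_J$ and $r_0=J$.
2. Form the instrument $\psi=d\,h-\sum_{l=0}^m\Pi_l\hat K_l^{(3)}w_l$.
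3. Solve $\mathbb E^{(4)}[\psi\,(y-d\,h^\top\tilde t)]=0$, taking $\tilde t=0$ if the system is singular. Return the projection $\hat t$ of $\tilde t$ onto the ball of radius $\sqrt{\alpha_1}$.

Block $l$ of the baseline biases the effect through the matrix $K_l$. Removing this bias costs a variance of order $k_l/n^2$ for each direction of the effect that is corrected. For $l\ge1$ we have $\|K_l\|_F\le\kappa$, so few directions need correction. Step 1 finds them from the $J\times J$ matrix $K_lK_l^\top$, which can be estimated even when $K_l$ cannot.

## 4 Excess Risk Bounds and the Price of the Propensity Score

### 4.1 Estimation and Confounding Terms

**Definition 4.1.** Let
$$\mathcal E_n=\max_{J\ge1}\min\Big\{\alpha_J,\frac Jn\Big\},$$
$$\mathcal C_n=\sup_{J,k\ge1}\min\bigg\{\alpha_J,\ \kappa^2\beta_k,\ \frac{Jk}{n^2},\ \frac{\sqrt{k\beta_k(\kappa^2+J\beta_k)}}{n}\bigg\}.\tag{1}$$

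The term $\mathcal E_n$ is the usual rate for regressing $y_1-y_0$ on $x$. The last three entries of (1) are the costs of three ways to handle the covariates with index near $k$:

- Ignoring them costs $\kappa^2\beta_k$.
- Correcting all $J$ directions costs $Jk/n^2$.
- Correcting the top $r$ directions costs $rk/n^2+\kappa^2\beta_k/r$, plus $\beta_k\sqrt{Jk}/n$ for locating them. Optimizing over $r$ gives the last entry.

### 4.2 Upper and Lower Bounds

Our main theorem shows that no predictor improves on the best of these three options by more than a logarithmic factor.

**Theorem 4.2 (Minimax excess risk).** Under Assumptions 2.1–2.3,
$$c\,\mathcal E_n\le\mathfrak R_n^{\mathrm{known}}\le C\,\mathcal E_n$$
and
$$c\Big(\mathcal E_n+\frac{\mathcal C_n}{\log^3n}\Big)\le\mathfrak R_n\le C\big(\mathcal E_n+\mathcal C_n\log^3n\big).$$
The first upper bound is attained by the truncated IPW-learner with $J=\#\{j:\alpha_j>\mathcal E_n\}$. The second is attained by the low-rank R-learner with
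$$J=\#\{j:\alpha_j>\mathcal E_n+\mathcal C_n\},\qquad r_l=\min\{J,\lfloor n^2\mathcal C_n/k_l\rfloor\}.\tag{2}$$

The proof is in Appendices B and C. The lower bounds hold for each admissible covariate distribution separately, even if that distribution is fully known.

If the assignment preserves the eigenvectors of $\Sigma$, so that $\kappa=0$, then $\mathcal C_n=0$ and the complexity of the baseline is irrelevant. Otherwise, the deviation and the baseline interact, and $\mathcal C_n$ measures the unavoidable part of this interaction.

### 4.3 Benign Covariances

We apply the theorem to the two families of covariances considered by Kato and Imaizumi (2022).

**Corollary 4.3.** Let $\kappa=1/2$ and $\lambda_1\le1$.

(a) Suppose that $\lambda_j\asymp j^{-1}\log^{-\nu}(j+1)$ with $\nu>1$, and $\Theta=\Theta_B$ with $B\ge1$. Then
$$\mathfrak R_n^{\mathrm{known}}\approx n^{-1/2},\qquad \mathfrak R_n\approx n^{-1/2}+\min\{1,(B/n)^{4/5}\}.$$

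(b) Suppose that $\Sigma$ has rank $p\ge n$, that $\lambda_j\asymp\exp(-j/\tau)+\epsilon_n$ for $j\le p$ and a fixed $\tau>0$, and that $\Theta=\Theta_\infty$. Then
$$\mathfrak R_n^{\mathrm{known}}\approx n^{-1}+\epsilon_n,\qquad \mathfrak R_n\approx n^{-1}+\epsilon_n+\min\{1,p/n^2\}.$$

In case (a), a polynomial rate is available whenever $B\le n^{1-c}$. The T-learner, which subtracts the minimum norm interpolators of the two groups, fails much earlier.

**Proposition 4.4.** In case (a), if $B^2\ge n\log^\nu n$, the worst-case expected excess risk of the interpolating T-learner is bounded away from zero. This holds even for $\pi\equiv1/3$.

### 4.4 Difference from the Usual Second-order Rate

**Corollary 4.5.** Let $\kappa=1/2$, $\alpha_j=j^{-2\gamma}$ and $\beta_j=j^{-2s}$, with $\gamma,s>0$. Then
$$\mathfrak R_n\approx n^{-\frac{2\gamma}{2\gamma+1}}+n^{-\frac{4}{1/s+\max\{2,\,1/\gamma\}}}.$$

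Correcting all directions corresponds to deleting the last entry of (1). The second term then becomes $n^{-4/(1/s+2+1/\gamma)}$. This is the squared rate of Kennedy et al. (2024) at zero smoothness of the propensity score, with $s$ and $\gamma$ read as smoothness per dimension.

In our model, the sum $2+1/\gamma$ is replaced by a maximum. For $\gamma\ge1/2$, the threshold for the oracle rate moves from $s=\gamma/(2\gamma+1)$ to $s=\gamma/(2\gamma+2)$. There is no conflict with the Hölder lower bounds, because the features of a Hölder class are dependent and do not satisfy the Bessel bound of Lemma 2.5.

Similarly, deleting the last entry in Corollary 4.3(a) gives $(B/n)^{2/3}$. Both that rate and the ridge remainder $B^2/n$ reach the oracle rate only for $B\le n^{1/4}$. The low-rank correction extends this range to $B\le n^{3/8}$, and the exponent $3/8$ is optimal.

## 5 Discussion

### 5.1 Necessity of Overparameterization

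**Proposition 5.1.** Let $k\ge2$. Suppose that a predictor is not given $\pi$ and uses the training covariates only through $z_1,\dots,z_{k-1}$. Then its worst-case expected excess risk is at least $c\min\{\alpha_1,\kappa^2\beta_k\}/\log^3n$.

Consider Corollary 4.3(a) with $B=n^u$ and $1/4<u<1$. Up to logarithmic factors, a rate-optimal predictor needs
$$k\ge n^{\min\{2u+1/2,\ (6u+4)/5\}},$$
and this exponent exceeds one. With a known propensity score, about $\sqrt n$ components suffice.

### 5.2 Limitations

The bounds on $\mathfrak R_n$ differ by logarithmic factors. In particular, they do not decide whether a logarithmic rate remains possible when $B\ge n$.

The upper bounds use the eigenpairs of $\Sigma$, and the tuning (2) uses the profile and $\kappa$. We do not treat unknown $\Sigma$ or adaptation.

The lower bound uses noise whose distribution depends on $x$, as Assumption 2.2 permits. We make no lower-bound claim about $\mathcal C_n$ for the smaller model in which the noise is independent of $x$.

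## 6 Conclusion

We determined, up to logarithmic factors, the cost of not knowing the propensity score in overparameterized linear CATE prediction with a known covariance. The covariance deviation and the complexity of the baseline, which appear in the bound for the T-learner, affect every predictor through (1). Their cost can be polynomially smaller than that of a full second-order correction, since the same deviation reveals which directions of the effect need to be corrected.

## Appendix A: Auxiliary Results

**Lemma A.1.** Let $F_1,F_2$ be fixed matrices with $J$ rows, and suppose $\bar J\le n$. With probability at least $1-n^{-3}$,
$$\big\|(\mathbb E^{(f)}-\mathbb E)[d\,(F_1z)(F_2z)^\top]\big\|\le C\|F_1\|\|F_2\|\sqrt{\bar J/n}.$$

*Proof.* For unit vectors $u,u'$, the variable $d(u^\top F_1z)(u'^\top F_2z)$ has sub-exponential norm at most $C\|F_1\|\|F_2\|$. Apply Bernstein's inequality and a union bound over two $1/4$-nets, each of size at most $9^J$. ∎

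**Proposition A.2** (Vershynin, 2018, Theorem 4.4.5). An $n_1\times n_2$ matrix with independent, centered, $\sigma_x^2$-sub-Gaussian entries has norm at most $C(\sqrt{n_1}+\sqrt{n_2}+u)$ with probability at least $1-2\exp(-u^2)$.

**Proposition A.3** (Assouad's lemma; Tsybakov, 2009, Section 2.7). Let $\vartheta$ be uniform on $\{\pm1\}^N$, and let the data have law $Q_\vartheta$. Suppose that $\mathrm{TV}(Q_\vartheta,Q_{\vartheta'})\le1/2$ whenever $\vartheta$ and $\vartheta'$ differ in one coordinate. Then, for every estimator of $\vartheta$, the expected fraction of wrong signs is at least $1/4$.

We use this when $t$ is a fixed multiple of $\vartheta$. Rounding $\hat t$ then gives an estimator of $\vartheta$ whose fraction of wrong signs is at most $\|\hat t-t\|^2/\|t\|^2$.

**Proposition A.4** (Gaussian integration by parts). Let $g_1,\dots,g_n\in\mathbb R^r$ be jointly Gaussian and centered, with $\mathbb E[g_ig_j^\top]=\Gamma_{ij}I_r$. Let $\Phi(g_1,\dots,g_n)\in\mathbb R^r$ be smooth, and suppose that it and its first derivatives grow polynomially. Then
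$$\mathbb E[g_i^\top\Phi]=\sum_j\Gamma_{ij}\,\mathbb E[\operatorname{div}_{g_j}\Phi].$$

## Appendix B: Proof of the Upper Bounds in Theorem 4.2

For either choice of $J$, we have $J/n\le\mathcal E_n$. Indeed, if $J\ge1$, then $\alpha_J>\mathcal E_n\ge\min\{\alpha_J,J/n\}$.

For the truncated IPW-learner, $\mathbb E[\hat yz_j]=t_j$ and $\mathbb E[\hat y^2z_j^2]\le C$. Its risk is therefore at most $CJ/n+\alpha_{J+1}\le C\mathcal E_n$.

Now consider the low-rank R-learner, for which $\alpha_{J+1}\le\mathcal E_n+\mathcal C_n$. If $J=0$, its risk is at most $\alpha_1\le\mathcal E_n+\mathcal C_n$. If $\bar J>c_0n$, then $\mathcal E_n\ge c_0/2$ and its risk is at most one. We may exclude both cases.

For a vector $u$, write $u_{[l]}$ for its $l$-th block and $u_{[\infty]}$ for its coordinates beyond $k_{m+1}=2k_m$. Let $K_\infty$ be the part of $A$ with rows up to $J$ and columns beyond $k_{m+1}$. Since $J\le n$, we have
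$$\|K_0\|\le1,\qquad\sum_{l=1}^m\|K_l\|_F^2+\|K_\infty\|_F^2\le\kappa^2.\tag{3}$$

### B.1 Concentration and Invertibility

Put $M_l=K_lK_l^\top$ and $\eta_l=C_1\sqrt{\bar Jk_l}/n$, where $C_1$ is large and does not depend on $c_0$.

**Lemma B.1.** There is an event $\Omega$ of probability at least $1-1/n$ on which
$$\|(\mathbb E^{(4)}-\mathbb E)[d\,hh^\top]\|\le\eta_0,\qquad\|\hat K_l^{(f)}\hat K_l^{(f+1)\top}-M_l\|\le\eta_l$$
for $f\in\{1,3\}$ and $0\le l\le m$.

*Proof.* The first bound is Lemma A.1. Apply Proposition A.2 to the data matrices of $h$ and $w_l$. It gives $\|\hat K_l^{(f+1)}\|\le C\sqrt{k_l/n}$ with probability at least $1-4\exp(-n)$. Write
$$\hat K_l^{(f)}\hat K_l^{(f+1)\top}-M_l=(\hat K_l^{(f)}-K_l)\hat K_l^{(f+1)\top}+K_l(\hat K_l^{(f+1)}-K_l)^\top.$$
Conditionally on fold $f+1$, Lemma A.1 bounds the first term by $C\sqrt{k_l/n}\sqrt{\bar J/n}$. The same lemma bounds the second term by $C\sqrt{\bar J/n}$. Since $k_l\ge n$, a union bound completes the proof. ∎

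**Lemma B.2.** Let $\hat G=\mathbb E^{(4)}[\psi\,d\,h^\top]$. If $c_0$ is small enough, then $\|\hat G^{-1}\|\le2/\varphi$ on $\Omega$.

*Proof.* We have
$$\hat G=\mathbb E^{(4)}[d\,hh^\top]-\sum_{l=0}^m\Pi_l\hat K_l^{(3)}\hat K_l^{(4)\top}.$$
Fix a unit vector $u\in\mathbb R^J$, padded with zeros when multiplied by $A$. For $l\ge1$, the projection $\Pi_l$ commutes with $\hat M_l$, and $\hat M_l\succeq-\eta_lI$. Hence
$$u^\top\Pi_lM_lu\le u^\top\Pi_l\hat M_lu+\eta_l\le u^\top\hat M_lu+2\eta_l\le u^\top M_lu+3\eta_l.$$
Also, $\sum_lu^\top M_lu=\sum_l\|K_l^\top u\|^2\le\|Au\|^2$. By Lemma 2.5 and the geometric growth of $\eta_l$,
$$u^\top\hat Gu\ge u^\top(A-A^2)u-5\sum_{l=0}^m\eta_l\ge\varphi(1-\varphi)-C\sqrt{c_0}\ge\varphi/2.\qquad∎$$

### B.2 Basic Decomposition

Let $t_{\le J}$ and $t_{>J}$ be the two parts of $t$. Define
$$\rho=y-d\,h^\top t_{\le J}=z^\top b+d\,z^\top t_{>J}+\varepsilon_d,\qquad\bar b=\mathbb E[z\rho]=b+At_{>J}.$$
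Then $\mathbb E\rho^4\le C$ and $\|\bar b\|\le2$. On $\Omega$,
$$\hat G(\tilde t-t_{\le J})=\mathbb E^{(4)}[\psi\rho]=T_1+T_2+T_3,$$
where
$$T_1=\mathbb E[d\,h\rho]-\sum_{l=0}^m\Pi_lK_l\bar b_{[l]},\qquad T_2=-\sum_{l=0}^m\Pi_l(\hat K_l^{(3)}-K_l)\bar b_{[l]},$$
and $T_3$ is $\mathbb E^{(4)}[\psi\rho]$ minus its conditional mean given the first three folds.

### B.3 The Bias

Since $\mathbb E[d\,h\rho]=(Ab+At_{>J})_{\le J}$,
$$T_1=\sum_{l=1}^m(I-\Pi_l)K_lb_{[l]}+K_\infty b_{[\infty]}+(At_{>J})_{\le J}-\sum_{l=0}^m\Pi_lK_l(At_{>J})_{[l]}.$$
By (3) and the Cauchy–Schwarz inequality, the last two terms together have norm at most $3\sqrt{\alpha_{J+1}}$.

Fix $1\le l\le m$ and write $k=k_l$, so that $\|b_{[l]}\|^2\le\beta_k$. We claim that, on $\Omega$,
$$\|(I-\Pi_l)K_lb_{[l]}\|^2\le C\mathcal C_n\log n.\tag{4}$$
Because $\alpha_J>\mathcal C_n$, one of the last three entries of (1) at $(J,k)$ is at most $\mathcal C_n$.

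If $\kappa^2\beta_k\le\mathcal C_n$, then (4) follows from (3). If $Jk/n^2\le\mathcal C_n$, then $\Pi_l=I$ and the left side vanishes.

In the remaining case, $r_l<J$, $\mathcal C_n>0$, and
$$k\beta_k\kappa^2\le n^2\mathcal C_n^2,\qquad\beta_k\sqrt{Jk}/n\le\mathcal C_n,\qquad r_l+1>n^2\mathcal C_n/k.$$
Weyl's inequality and $\operatorname{tr}M_l\le\kappa^2$ give
$$\|(I-\Pi_l)K_l\|^2\le\mu_{r_l+1}(\hat M_l)+\eta_l\le\frac{\kappa^2}{r_l+1}+2\eta_l.$$
Multiplying by $\beta_k$ and using $\bar J\le2J\log n$ proves (4).

Next take $k=k_{m+1}$. The definition of $m$ gives $Jk/n^2>c_0/(2\log n)$. Thus each of the last three entries of (1) is at least $c_0\kappa^2\beta_k/(2\log n)$. One of them is at most $\mathcal C_n$, so
$$\|K_\infty b_{[\infty]}\|^2\le\kappa^2\beta_k\le C\mathcal C_n\log n.$$
Since $m\le C\log n$, we obtain $\|T_1\|^2\le C(\alpha_{J+1}+\mathcal C_n\log^3n)$ on $\Omega$.

### B.4 The Variance and the Final Step

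Condition on the first two folds. The vectors $h,w_1,\dots,w_m$ are independent and centered, so
$$\mathbb E\|T_2\|^2\le\frac Cn\,\mathbb E\Big\|\sum_{l=0}^m\Pi_lh\,w_l^\top\bar b_{[l]}\Big\|^2\le\frac Cn\sum_{l=0}^mr_l\|\bar b_{[l]}\|^2\le\frac{CJ}n.$$
Here the term $l=0$ is separated from the others and bounded by fourth moments.

Applying the Cauchy–Schwarz inequality to each coordinate of $\psi\rho$ gives
$$\mathbb E\|T_3\|^2\le\frac Cn\Big(J+\sum_{l=0}^m\mathbb E\|\Pi_l\hat K_l^{(3)}\|_F^2\Big).$$
Moreover,
$$\mathbb E\|\Pi_l\hat K_l^{(3)}\|_F^2\le\|K_l\|_F^2+\frac Cn\mathbb E\big[\|\Pi_lh\|^2\|w_l\|^2\big]\le\|K_l\|_F^2+\frac{Cr_lk_l}n.$$
We have $\sum_l\|K_l\|_F^2\le J$, $r_0k_0=Jn$, and $r_lk_l\le n^2\mathcal C_n$ for $l\ge1$. Therefore $\mathbb E\|T_3\|^2\le C(J/n+\mathcal C_n\log n)$.

The final projection does not increase the error, and it bounds the loss outside $\Omega$ by $4\alpha_1$. Since $\alpha_1/n\le\mathcal E_n$, Lemma B.2 yields
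$$\mathbb E\|\hat t-t\|^2\le C\Big(\frac Jn+\alpha_{J+1}+\mathcal C_n\log^3n\Big)+\frac{4\alpha_1}n\le C(\mathcal E_n+\mathcal C_n\log^3n).\qquad∎$$

## Appendix C: Proof of the Lower Bounds in Theorem 4.2

### C.1 The Estimation Term

Take $\pi\equiv1/2$, $b=0$, and standard Gaussian noise. For a given $J$, let $\Delta=\min\{\alpha_J,J/n\}$ and $t=\frac12\sqrt{\Delta/J}\,\vartheta$ with $\vartheta\in\{\pm1\}^J$. Neighboring sign vectors have Kullback–Leibler divergence $n\Delta/(4J)\le1/4$. Pinsker's inequality and Proposition A.3 give
$$\mathfrak R_n\ge\mathfrak R_n^{\mathrm{known}}\ge\mathcal E_n/16.$$

From now on, fix $(J,k)$ and let $\Delta>0$ be the minimum in (1). If $J>n$, then $\Delta\le\alpha_n\le\mathcal E_n$. If $k<2n$, then $\Delta\le\min\{\alpha_J,2J/n\}\le2\mathcal E_n$. It remains to prove that $\mathfrak R_n\ge c\Delta/\log^3n$ when $J\le n$ and $k\ge2n$.

### C.2 Construction of the Priors

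Let $N\le J$, $V\in\mathbb R^{N\times r}$ and $\omega\in\mathbb R^r$ be as specified below. Put $D=k-n\ge k/2$. Let $U\in\mathbb R^{D\times r}$ have independent $\mathcal N(0,1/D)$ entries, and define
$$w=(z_{n+1},\dots,z_k)^\top,\qquad g=U^\top w,\qquad q=V^\top(z_1,\dots,z_N)^\top.$$
Let $\pi(x)$ be $(1+q^\top g)/2$, clipped to $[1/4,3/4]$. Set
$$\mathbb E[y_a\mid x]=\omega^\top\big(g-(2a-1)q\big).\tag{5}$$
When this mean lies in $[-1/2,1/2]$, let $y_a$ take values in $\{\pm1\}$. Otherwise, let $y_a$ be its mean plus a fair random sign. Draw $y_0,y_1,d$ independently given $x$.

Assumptions 2.2 and 2.3 hold, the sub-Gaussian bound by Hoeffding's lemma. The model is exactly linear, with $t=-2V\omega$. The baseline $b$ equals $V\omega$ on the first $N$ coordinates, $U\omega$ on coordinates $n+1,\dots,k$, and zero elsewhere.

We use two families indexed by $\vartheta\in\{\pm1\}^N$. Their amplitudes are
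$$\chi=\frac{c_1\chi_0}{\log n},\qquad\delta=\frac{c_1\delta_0}{\sqrt{\log n}},$$
where $c_1$ is a small constant.

**Family I, used if $J\beta_k\le\kappa^2$.** Take
$$N=r=\lceil n^2\Delta/k\rceil,\quad V=\frac\chi{\sqrt r}I_r,\quad\omega=\frac\delta{\sqrt r}\vartheta,\quad\chi_0=\kappa,\quad\delta_0^2=\frac{r\Delta}{3\kappa^2}.$$
The third entry of (1) gives $r\le J$. The second and fourth give $r\Delta\le\Delta+n^2\Delta^2/k\le3\kappa^2\beta_k$. Thus $\delta_0^2\le\beta_k\le\kappa^2$, and
$$\Lambda:=\frac{n^2}k\cdot\frac{\delta^2(\chi^2+\delta^2)}{r^2}\le c_1^4\,\frac{2n^2\Delta}{3kr}\le c_1^4.$$

**Family II, used if $J\beta_k>\kappa^2$.** Take
$$N=J,\quad r=1,\quad V=\frac\chi{\sqrt J}\vartheta,\quad\omega=\delta,\quad\chi_0^2=\frac\Delta{3\beta_k},\quad\delta_0^2=\beta_k.$$
By (1), we have $\chi_0\le\kappa$, $\Delta\le Jk/n^2$, and $\Delta^2\le2Jk\beta_k^2/n^2$. Thus
$$\Lambda:=\frac{n^2}k\cdot\frac{\chi^2(\chi^2+\delta^2)}J\le c_1^4\,\frac{n^2}{Jk}\Big(\frac{\Delta^2}{9\beta_k^2}+\frac\Delta3\Big)\le c_1^4.$$

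In both families, $t$ is a fixed multiple of $\vartheta$, and
$$\|t\|^2=\frac{4\chi^2\delta^2}r=\frac{4c_1^4\Delta}{3\log^3n}\le\alpha_J.\tag{6}$$
Furthermore, by Lemma 2.5,
$$\mathbb E_U\|b\|^2\le2\delta^2\le2c_1^2\beta_k,\qquad\mathbb E_U\,\mathrm{dev}(\pi)^2\le\mathbb E(q^\top g)^2=\chi^2\le c_1^2\kappa^2.$$
By Markov's inequality, the random model belongs to $\mathcal M$ with probability at least $1-3c_1^2\ge7/8$.

### C.3 Distance between the Mixtures

Let $Q_\vartheta$ be the law of the sample after averaging over $U$.

**Lemma C.1.** If $\vartheta$ and $\vartheta'$ differ in one coordinate, then $\mathrm{TV}(Q_\vartheta,Q_{\vartheta'})\le C\sqrt\Lambda+C/n$.

*Proof.* Let the coordinate be $l$. We let $\vartheta_l$ range over $[-1,1]$ and denote differentiation in it by a dot. The indices $i,j$ now refer to observations, and $\xi_i=2d_i-1$.

*Step 1: the likelihood in divergence form.* Define
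$$L_i=(1+\xi_iq_i^\top g_i)\big(1+y_i\,\omega^\top(g_i-\xi_iq_i)\big),$$
$$F_i=\xi_iq_i+y_i\big\{(1+\xi_iq_i^\top g_i)\,\omega-(\omega^\top q_i)\,q_i\big\}.$$
Gradients and divergences of these functions are taken in $g_i$. Using $\xi_i^2=1$ and $\operatorname{div}F_i=y_i\xi_i\,\omega^\top q_i$, direct expansion gives $L_i-1=g_i^\top F_i-\operatorname{div}F_i$. Hence
$$\dot L_i=g_i^\top\dot F_i-\operatorname{div}\dot F_i.\tag{7}$$
Summing over $(\xi_i,y_i)\in\{\pm1\}^2$ gives $\sum L_i=4$ and $\sum F_i=0$ identically. Therefore
$$\sum\nabla L_i=0,\qquad\sum\dot F_i=0,\qquad\sum\operatorname{div}\dot F_i=0.\tag{8}$$

*Step 2: truncation.* Condition on the covariates. The $g_i$ are then jointly Gaussian, with $\mathbb E[g_ig_j^\top]=\Gamma_{ij}I_r$ and $\Gamma_{ij}=w_i^\top w_j/D$.

Call the covariates *regular* if, for all $i$ and $\vartheta_l=\pm1$,
$$\Gamma_{ii}\le2,\qquad\|q_i\|\le\eta:=C_2c_1/\sqrt{\log n}.$$
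Since $N\le n\le D$, Bernstein's inequality and sub-Gaussian tail bounds show that this has probability at least $1-C/n$ for a suitable $C_2\ge1$. Fix regular covariates. Then $|\Gamma_{ij}|\le2$ and $\|\omega\|\le\eta$.

Consider the $4n$ linear forms $q_i^\top g_i$ and $\omega^\top g_i$, evaluated at $\vartheta_l=\pm1$. The probability that any of them exceeds $1/8$ in absolute value is at most $8n\exp(-1/(256\eta^2))$. This is at most $n^{-3}$ when $c_1$ is small.

Fix a smooth function with values in $[0,1]$ that equals one on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$. Let $\zeta$ be the product of its values at these forms. Then $\zeta$ does not depend on $\vartheta_l$, and $\|\nabla_{g_j}\zeta\|\le C$. With probability at least $1-n^{-3}$, we have $\zeta=1$ and $\nabla\zeta=0$.

Both $q_i$ and $\omega$ are affine in $\vartheta_l$. So, on the support of $\zeta$ and for all $\vartheta_l\in[-1,1]$,
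$$|q_i^\top g_i|\le\tfrac14,\qquad|\omega^\top g_i|\le\tfrac14,\qquad|\omega^\top(g_i-\xi_iq_i)|\le\tfrac12,\qquad L_i\ge\tfrac38.$$
There, $L_i/4$ is a probability mass function. At $\vartheta_l=\pm1$, it is the true conditional law of $(\xi_i,y_i)$. For $o=(\xi_i,y_i)_{i\le n}\in\{\pm1\}^{2n}$, put
$$P(o)=4^{-n}\,\mathbb E_g\Big[\zeta\prod_iL_i\Big].$$
At each endpoint, $P$ is dominated by the true conditional mixture and has mass at least $1-n^{-3}$. The conditional total variation distance is therefore at most
$$n^{-3}+\frac12\int_{-1}^1\sum_o|\dot P(o)|\,d\vartheta_l.\tag{9}$$

*Step 3: integration by parts.* Insert (7) into $\dot P$, and apply Proposition A.4 with $\Phi=\zeta\dot F_i\prod_{j\ne i}L_j$. This gives
$$\dot P(o)=4^{-n}\,\mathbb E_g\Big[(\zeta Z+Z')\prod_iL_i\Big],$$
where the integrand is zero outside the support of $\zeta$, and
$$Z=\sum_i(\Gamma_{ii}-1)\frac{\operatorname{div}\dot F_i}{L_i}+\sum_{i\ne j}\Gamma_{ij}\frac{\dot F_i^\top\nabla L_j}{L_iL_j},\qquad Z'=\sum_{i,j}\Gamma_{ij}\frac{\dot F_i^\top\nabla_{g_j}\zeta}{L_i}.$$
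In Families I and II, respectively,
$$\dot F_i=\frac{y_i\delta}{\sqrt r}\big\{(1+\xi_iq_i^\top g_i)e_l-q_{il}\,q_i\big\},\qquad\dot F_i=\dot q_i\big\{\xi_i+y_i(\xi_i\delta g_i-2\delta q_i)\big\}.$$
Here $e_l$ is a standard basis vector, and in Family II, $\dot q_i=\chi z_{il}/\sqrt J$ satisfies $|\dot q_i|\le\eta$. Thus $\|\dot F_i\|\le C$ on the support of $\zeta$. The contribution of $Z'$ to $\sum_o|\dot P(o)|$ is at most $Cn^2\cdot n^{-3}$.

Fix $g$ in the support of $\zeta$, and draw the pairs $(\xi_i,y_i)$ independently from $L_i/4$. By (8), the variables $\dot F_i/L_i$, $\nabla L_i/L_i$ and $\operatorname{div}\dot F_i/L_i$ are centered. Hence the terms of the first sum in $Z$ are uncorrelated. Two terms of the second sum are uncorrelated unless they involve the same unordered pair. It follows that
$$\mathbb E[Z^2\mid g]\le C\sum_i(\Gamma_{ii}-1)^2\max_o|\operatorname{div}\dot F_i|^2+C\sum_{i\ne j}\Gamma_{ij}^2\max_o|\dot F_i^\top\nabla L_j|^2.\tag{10}$$

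*Step 4: averaging over the covariates.* On the support of $\zeta$, the vector $\nabla L_j$ is a linear combination of $q_j$ and $\omega$ with coefficients at most $3/2$ in absolute value. In Family I, this gives
$$|\operatorname{div}\dot F_i|=\frac{\delta\chi}r|z_{il}|,\qquad|\dot F_i^\top\nabla L_j|\le\frac{C\delta}r\big(\chi|z_{il}|+\chi|z_{jl}|+\delta\big).$$
In Family II, it gives
$$|\operatorname{div}\dot F_i|=\frac{\delta\chi}{\sqrt J}|z_{il}|,\qquad|\dot F_i^\top\nabla L_j|\le\frac{C\chi}{\sqrt J}|z_{il}|\,(|q_j|+\delta),$$
where $\mathbb Eq_j^2\le\chi^2$.

These bounds involve only the first $N$ coordinates, which are independent of $\Gamma$. Also, $\mathbb E\Gamma_{ij}^2=1/D$ for $i\ne j$, and $\mathbb E(\Gamma_{ii}-1)^2\le C/D$. After substituting the bounds, the right side of (10) has expectation at most $C\Lambda$, uniformly in $\vartheta_l$. Average (9) over the regular covariates, apply Jensen's inequality, and add the probability of irregular covariates. ∎

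### C.4 Final Step

For small $c_1$ and large $n$, Lemma C.1 bounds the distance between neighboring mixtures by $1/2$. By Proposition A.3, the expected fraction of wrong signs is at least $1/4$. Models outside $\mathcal M$ contribute at most $1/8$ to this expectation. Hence, by (6),
$$\mathfrak R_n\ge\|t\|^2/8\ge c\Delta/\log^3n.$$
Taking the supremum over $(J,k)$ and combining with Section C.1 completes the proof. ∎

## Appendix D: Proofs of Corollaries 4.3 and 4.5

Let $\Delta$ denote the minimum in (1) at a pair $(J,k)$.

*Corollary 4.3(a).* We have $\mathcal E_n\approx n^{-1/2}$. Since $\mathfrak R_n\le1$ and $\mathfrak R_n$ is nondecreasing in $B$, we may assume $B\le n$. From (1), $J\lesssim1/\Delta$ and $k\ge n^2\Delta/J$. Since $\beta_k\lesssim B^2/k$,
$$n^2\Delta^2\le k\beta_k+Jk\beta_k^2\lesssim B^2+\frac{JB^4}k\lesssim B^2+\frac{B^4}{n^2\Delta^3}.$$
Hence $\Delta\lesssim\Delta_0:=(B/n)^{4/5}$.

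Conversely, take $J=\lceil1/\Delta_0\rceil$ and $k=\lceil n^2\Delta_0^2\rceil$. Then $\alpha_J\approx\Delta_0$, $\beta_k\approx\Delta_0^{1/2}$ and $Jk/n^2\asymp\Delta_0$. So $\Delta\approx\Delta_0$.

*Corollary 4.3(b).* For $J>\tau\log n$, we have $\alpha_J\lesssim1/n+\epsilon_n$. For smaller $J$, we have $J/n\le\tau\log n/n$ and $\Delta\le\min\{1,\tau p\log n/n^2\}$. These facts give the upper bounds. For the lower bounds, take $J=1$ and $J=n$ in $\mathcal E_n$, and $(J,k)=(1,p)$ in $\mathcal C_n$.

*Corollary 4.5.* We have $\mathcal E_n\asymp n^{-2\gamma/(2\gamma+1)}$. Put
$$\Delta_1=n^{-4/(1/s+2)},\qquad\Delta_2=n^{-4/(1/s+1/\gamma)}.$$
From (1), $J\le\Delta^{-1/(2\gamma)}$ and $k\le\Delta^{-1/(2s)}$. Therefore
$$n^2\Delta^2\le k^{1-2s}+Jk^{1-4s}\le1+\Delta^{1-1/(2s)}+\Delta^{-1/(2\gamma)}\big(1+\Delta^{2-1/(2s)}\big).$$
Comparing the left side with each of the four terms gives
$$\Delta\lesssim n^{-1}+\Delta_1+n^{-4\gamma/(4\gamma+1)}+\Delta_2\lesssim\mathcal E_n+\Delta_1+\Delta_2.$$

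Conversely, the pair $J=1$, $k=\lceil\Delta_1^{-1/(2s)}\rceil$ has $\beta_k\asymp k/n^2\asymp\Delta_1$, so $\mathcal C_n\gtrsim\Delta_1$. The pair $J=\lceil\Delta_2^{-1/(2\gamma)}\rceil$, $k=\lceil\Delta_2^{-1/(2s)}\rceil$ has $\alpha_J\asymp\beta_k\asymp\Delta_2$ and $Jk\asymp n^2$, so $\mathcal C_n\gtrsim\Delta_2$. ∎

## Appendix E: Proofs of Propositions 4.4 and 5.1

*Proposition 4.4.* Let $\pi\equiv1/3$, $j=\lceil n/\log n\rceil$, and $\theta_0^*=\theta_1^*=v_j/\sqrt{\lambda_j}$. These parameters lie in $\Theta_B$ for large $n$.

Let $n_a$ be the size of group $a$, and let $P_a$ project onto the span of its covariates. Given the covariates and treatments, the interpolator of group $a$ has mean $P_a\theta_a^*$. By Jensen's inequality, the conditional risk is at least $(v_j^\top(P_1-P_0)v_j)^2$.

Let $\mathbf z_{a,i}\in\mathbb R^{n_a}$ collect the $i$-th coordinate of $z$ in group $a$. The Sherman–Morrison formula gives
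$$v_j^\top P_av_j=\frac{u_a}{1+u_a},\qquad u_a=\lambda_j\mathbf z_{a,j}^\top G_a^{-1}\mathbf z_{a,j},\qquad G_a=\sum_{i\ne j}\lambda_i\mathbf z_{a,i}\mathbf z_{a,i}^\top,$$
whenever $G_a$ is invertible.

Put $k=\lceil n/\sqrt{\log n}\rceil$ and $S=\sum_{i>k}\lambda_i\asymp\log^{1-\nu}n$. By Bernstein's inequality and a net argument, with probability tending to one,
$$\Big\|\sum_{i>k}\lambda_i\mathbf z_{a,i}\mathbf z_{a,i}^\top-SI\Big\|\le C\big(n\lambda_k+\sqrt{n\lambda_kS}\big)=o(S).$$
The rest of $G_a$ is positive semidefinite with rank at most $k=o(n)$. So all eigenvalues of $SG_a^{-1}$ are at most $1+o(1)$, and all but $k$ are at least $1-o(1)$.

Since $\mathbf z_{a,j}$ is independent of $G_a$ given the treatments, Chebyshev's inequality gives $u_a=(1+o_{\mathbb P}(1))\lambda_jn_a/S$. Finally, $\lambda_jn/S\asymp1$ and $n_0/n_1\to2$ in probability. Thus the conditional risk exceeds a positive constant with probability tending to one. ∎

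*Proposition 5.1.* We may assume that $\min\{\alpha_1,\kappa^2\beta_k\}>0$. Use the propensity score and outcomes of Section C.2 with $g=z_k$, $q=\chi z_1$ and $\omega=\pm\delta$, where
$$\chi=\frac{c_1\kappa}{\log n},\qquad\delta^2=\frac{c_1^2\min\{\beta_k,\alpha_1/\kappa^2\}}{\log n}.$$
Both models belong to $\mathcal M$, and by (5) their effects are $t_1=\mp2\chi\delta$.

Outside an event of probability $n^{-4}$, we have $|z_1|,|z_k|\le C\sqrt{\log n}$. For small $c_1$, the conditional law of $(\xi,y)$ is then $L/4$, with $L$ as in Lemma C.1. The average of $L$ over $z_k$ is exactly one, because $\mathbb Ez_k=0$ and $\mathbb Ez_k^2=1$. Also, $\mathbb EL^2\le C$.

By the Cauchy–Schwarz inequality, under either model the law of $(z_1,\dots,z_{k-1},\xi,y)$ is within $Cn^{-2}$ in total variation of the law in which $\xi$ and $y$ are independent fair signs. The two sample laws are therefore within $C/n$ of each other. Proposition A.3 with $N=1$ gives a risk of at least $\chi^2\delta^2$, as claimed. ∎
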